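\documentclass[notitlepage]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\title{A Polynomial Algorithm for Bounded-Treewidth Linear Complementarity Problems with Short Sign Certificates, Including Those of Turn-Based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
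\maketitle

\textbf{Abstract.} We give an exact algorithm for linear complementarity problems of fixed treewidth. Its running time is polynomial in the input size and in the size of the shortest sign certificate of the instance, which the algorithm does not need to know. We construct certificates of polynomial size for positive definite problems and for problems given by two diagonally dominant factors. For matrices that remain P-matrices under relative perturbations of size $\delta$ of their entries, we construct certificates of size polynomial in the input size and $1/\delta$. None of these bounds depends on the handicap. As a consequence, discounted, mean-payoff and simple turn-based stochastic games on graphs of fixed treewidth can be solved in polynomial time. The best earlier bounds known to us are quasi-polynomial. The case of arbitrary P-matrices of fixed treewidth remains open.

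\section{Introduction}

The linear complementarity problem (LCP) is NP-complete \cite{Chung}, and a central aim of its theory is to find the classes that can be solved in polynomial time \cite{CPS,KMNY}. The main example is the monotone LCP. For this class, E.-Nagy, Ill\'es, Nesterov and Rig\'o \cite{ENINR} gave parabolic target-space interior-point algorithms (IPAs) that start from any strictly feasible point. Their global analysis uses the matrix only through the inequality $(\x-\x')^T(\s-\s')\ge0$ between two solutions of the linear equations. This inequality makes their lifted feasible set convex and bounds the search directions.

Beyond the monotone case, the bounds for IPAs depend on the handicap $\kappa$ of the matrix \cite{KMNY}, which can be exponential in the input size \cite{dKEN}. E.-Nagy and V\'egh \cite{ENV} replaced $\kappa$ by its best value under row scaling. Ma, V\'egh and Vladu \cite{MVV} reduced the dependence to $\sqrt{1+\kappa}$. No polynomial algorithm is known for all P-matrices.

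Sparsity is another possible source of tractability. G\"artner and Sprecher \cite{GS} solved tridiagonal and Hessenberg P-matrix LCPs in polynomial time. For problems of fixed treewidth, uniform discretization gives $\varepsilon$-feasible points in time polynomial in $1/\varepsilon$ \cite{BM}. This does not give exact solutions in polynomial time.

The best known non-monotone P-matrix LCPs come from turn-based stochastic games \cite{GR,JS}. With discount factor $\gamma$, their handicap can be of order $n/(1-\gamma)^2$ \cite{HIJ}. On graphs of fixed treewidth, parity games have been known to be polynomially solvable since 2003 \cite{Obd}. For stochastic games on such graphs, Chatterjee et al.\ \cite{CMSS} obtained a quasi-polynomial algorithm. Quasi-polynomial algorithms for discounted games on arbitrary graphs were announced in 2026, see \cite[Section 1.2]{MVV}. To our knowledge, no polynomial bound was known for every fixed treewidth, even for deterministic mean-payoff games with binary weights.

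In this paper, we show that for fixed treewidth, convexity can be replaced by a weaker kind of argument. It is enough that optimality can be proved by passing the signs of a few polynomials along a tree decomposition. We call such a family of polynomials a \emph{sign certificate}. It may depend on the unknown solution. Our main result, Theorem \ref{th:main}, gives one algorithm whose running time, for every fixed treewidth, is polynomial in the input size and in the size of the shortest certificate.

We then construct short certificates in three cases (Theorems \ref{th:pd}, \ref{th:dom} and \ref{th:stable}). For positive definite problems, the certificate is the monotonicity inequality split along the tree. This case is already solved by IPAs, but the other two contain problems with exponentially large handicap. The second case implies that turn-based stochastic games of fixed treewidth are polynomially solvable (Theorem \ref{th:games} and Corollary \ref{cor:games}). We do not prove that every P-matrix LCP of fixed treewidth has a short certificate. The algorithm is not an IPA, and the degree of its polynomial bound grows with the treewidth.

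The algorithm follows the pattern of counterexample-guided abstraction refinement \cite{CEGAR}. It identifies unknown polynomials by central cuts, as Maass and Tur\'an \cite{MT} did for halfspaces. Candidate halfspaces generated from sample points were used to find program invariants by Sharma et al.\ \cite{SGHAN}. The point of our analysis is that every failed iteration makes progress on some polynomial of the certificate. We never learn which one, but in fixed dimension all possibilities can be kept at polynomial cost.

We use the following notation. Vectors are boldface, $[n]=\{1,\dots,n\}$, and $\x\s$ is the component-wise product. For $S\subseteq[n]$, the vector $\z_S$ is the restriction of $\z$ to $S$. A function of the variables in $S$ is applied to longer vectors by restriction. The function $\sign$ takes the three values $-1,0,1$. Running times count bit operations.

\section{Local solutions and sign certificates}

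We consider the LCP in the factored form
\begin{equation}\tag{$LCP$}\label{LCP}
\x=A\z+\mathbf a,\qquad \s=B\z+\mathbf b,\qquad \x,\s\ge\mathbf 0,\qquad \x\s=\mathbf 0,
\end{equation}
where $A,B\in\mathbb Z^{n\times n}$ and $\mathbf a,\mathbf b\in\mathbb Z^n$. The standard problem $\s=M\x+\mathbf q$ has the identity matrix as $A$, together with $\mathbf a=\mathbf 0$, $B=M$ and $\mathbf b=\mathbf q$. Conversely, if $A$ is nonsingular, then (\ref{LCP}) is a standard problem with $M=BA^{-1}$. The factors can be sparse when $M$ is dense.

Let $L$ be the binary length of the data. Then $n\le L$, and all subdeterminants of the data and all absolute row sums of $A$ and $B$ are at most $2^L$ in absolute value. We write $x_i(\z)$ and $s_i(\z)$ for the affine functions in (\ref{LCP}). For $I\subseteq[n]$, let
\[
\mathcal F_I=\{\z:\ x_i(\z)=0\le s_i(\z)\ \text{ for } i\in I,\quad s_i(\z)=0\le x_i(\z)\ \text{ for } i\notin I\}.
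\]
We call $I$ \emph{optimal} if $\mathcal F_I\ne\emptyset$. This can be checked by linear programming, which also gives a solution of (\ref{LCP}). By Cramer's rule, a solvable instance has a solution with $\|\z\|_\infty\le2^L$.

Let $J_i=\{j: A_{ij}\ne0\text{ or }B_{ij}\ne0\}$. A \emph{tree decomposition} is a tree whose nodes $t$ carry \emph{bags} $V_t\subseteq[n]$ with the following properties.
\begin{itemize}
\item Every row $i$ is assigned to a node $t(i)$ with $J_i\subseteq V_{t(i)}$.
\item For every $j\in[n]$, the nodes whose bags contain $j$ form a nonempty connected subtree.
\end{itemize}
Its width is $\max_t|V_t|-1$. The \emph{treewidth} of (\ref{LCP}) is the least possible width. It equals the treewidth of the graph formed by the cliques $J_i$. For example, if $A_{ij}=B_{ij}=0$ whenever $|i-j|>\beta$, then the treewidth is at most $2\beta$.

From now on, $k$ is a fixed number and the treewidth is at most $k$. A decomposition of width at most $k$ with at most $n$ nodes can be found in polynomial time \cite{Bod}. We fix one and choose a root. If $t$ has parent $\bar t$, let $S_t=V_t\cap V_{\bar t}$. For the root, let $S_t=\emptyset$. An index that occurs both inside and outside the subtree of $t$ belongs to $S_t$.

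Each node has its own copy of the variables in its bag. Define
\[
\mathcal C_t=\left\{\z\in\R^{V_t}:\ \|\z\|_\infty\le2^L,\ \ \min\{x_i(\z),s_i(\z)\}=0\ \text{ whenever } t(i)=t\right\}.
\]
A \emph{local solution} is a family $Z=(\z^t)$ with $\z^t\in\mathcal C_t$ for all $t$. The copies of a variable need not be equal. The \emph{pattern} of $Z$ is
\[
I(Z)=\{i:\ x_i(\z^{t(i)})=0\}.
\]

\begin{definition}
A \emph{test} is a pair $(t,p)$, where $t$ is a non-root node and $p$ is an integer polynomial of degree at most two in the variables of $S_t$. A local solution \emph{passes} this test if
\[
\sign p(\z^t)=\sign p(\z^{\bar t}).
\]
A finite set of tests is a \emph{sign certificate} if every local solution passing all of them has an optimal pattern. Its \emph{size} is the least integer $N\ge1$ such that it has at most $N$ tests and all coefficients are at most $2^N$ in absolute value.
\end{definition}

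The restrictions of one solution of (\ref{LCP}) to the bags pass every test. We will also write tests with rational coefficients, which are understood to be multiplied by a positive common denominator.

\begin{lemma}\label{lm:exists}
Every instance of (\ref{LCP}) has a sign certificate.
\end{lemma}
\begin{proof}
It is enough to exclude each non-optimal set $I$ by finitely many tests. By the Farkas lemma, there are rational multipliers $\alpha_i,\beta_i$ for which $\sum_i(\alpha_ix_i(\z)+\beta_is_i(\z))\equiv-1$, where $\beta_i\ge0$ for $i\in I$ and $\alpha_i\ge0$ for $i\notin I$. Let $g_t$ be the sum of the terms with $t(i)$ in the subtree of $t$. It also equals $-1$ minus the remaining terms, so it depends only on the variables of $S_t$.

Suppose that $Z$ has pattern $I$ and passes the tests $(t,g_t)$. The $i$th term is nonnegative at $\z^{t(i)}$. Induction from the leaves gives $g_t(\z^t)\ge0$ for every $t$. At the root this reads $-1\ge0$, a contradiction.
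\end{proof}

We denote by $N^*$ the least size of a sign certificate.

\begin{remark}
Fixed treewidth alone does not make the problem easy. Put $z_0=0$. The rows $x_i=z_i-z_{i-1}$, $s_i=w_i-x_i$ for $i<n$, together with $x_n=s_n=z_{n-1}-w$, encode the subset sum problem with treewidth one.
\end{remark}

\section{Algorithm based on central tests}

The algorithm works in stages, with guesses $N=1,2,4,\dots$ for $N^*$. Fix a stage and a non-root node $t$. We identify the polynomials of degree at most two in the variables of $S_t$ with their coefficient vectors in $\R^m$, where $m\le\binom{k+3}{2}$. Let
\[
\mathcal K_t=\mathbb Z^m\cap[-2^N,2^N]^m .
\]

Consider a nonempty set $W\subseteq\mathcal K_t$, and let $r=\dim\conv W$. Among the vertices of $\conv W$, choose $p_0,\dots,p_r$ spanning a simplex of largest $r$-dimensional volume, with ties broken by a fixed rule. The \emph{central polynomial} of $W$ is
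\begin{equation}\label{center}
c(W)=\frac{p_0+\dots+p_r}{r+1}.
\end{equation}

The algorithm stores a finite set $P_t\subset\R^{S_t}$ of points seen earlier. We call two members of $\mathcal K_t$ \emph{equivalent} if they have the same sign at every point of $P_t$. The \emph{central tests} are the pairs $(t,c(W))$, where $t$ runs over the non-root nodes and $W$ over all equivalence classes of $\mathcal K_t$.

\begin{algorithm}[ht]
\caption{Central test algorithm for LCPs of fixed treewidth}\label{alg}
\begin{algorithmic}
\REQUIRE the data of (\ref{LCP}) and a rooted tree decomposition.
\FOR{$N=1,2,4,\dots$}
\STATE $P_t:=\emptyset$ for every non-root node $t$.
\FOR{$\ell=1,\dots,N^3$}
\STATE \textbf{Search step:}
\STATE \quad Compute the central tests.
\STATE \quad Find a local solution $Z$ passing all of them.
\STATE \quad If there is none, stop: (\ref{LCP}) has no solution.
\STATE \quad If $I(Z)$ is optimal, stop and return a point of $\mathcal F_{I(Z)}$.
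\STATE \textbf{Refinement step:}
\STATE \quad Add $\z^t_{S_t}$ and $\z^{\bar t}_{S_t}$ to $P_t$ for every non-root node $t$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both answers of Algorithm \ref{alg} are correct. A returned point solves (\ref{LCP}) by definition. If (\ref{LCP}) is solvable, then a solution with $\|\z\|_\infty\le2^L$ gives a local solution passing all tests.

\section{Complexity analysis}

We first bound the cost of one iteration and then the number of iterations.

\subsection{Search step}

We use two known results on computation in fixed dimension.
\begin{itemize}
\item[(F1)] Given a finite family of integer polynomials of degree at most two in a fixed number of variables, one can list in polynomial time all sign vectors of the family, with one real algebraic point attaining each \cite[Chapter 13]{BPR}. For such a point $\uu$, one can compute a rational approximation within $2^{-N}$. One can also compute a positive rational lower bound on all nonzero values $|p(\uu)|$, where $p$ ranges over the integer polynomials of degree at most two with coefficients bounded by $2^N$. Both take time polynomial in $N$ and in the description of $\uu$ \cite[Chapters 10--12]{BPR}.
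\item[(F2)] In fixed dimension, the vertices of the convex hull of the integer points of a rational polytope can be listed in polynomial time \cite{CHKM,Hart}.
\end{itemize}

\begin{lemma}\label{lm:cost}
Each iteration of stage $N$ takes time polynomial in $L+N$.
\end{lemma}
\begin{proof}
We have $|P_t|\le2N^3$, and the value $p(\uu)$ is linear in the coefficient vector $p$. Hence the number of classes at $t$ is at most the number of faces of an arrangement of $2N^3$ hyperplanes in $\R^m$. This is polynomial in $N$. By (\ref{center}), each central polynomial is a positive multiple of an integer polynomial with coefficients bounded by $(m+1)2^N$. Neither bound depends on the descriptions of the stored points.

Suppose that the central tests are known. At each node $t$, apply (F1) to the family consisting of the functions $x_i,s_i$ with $t(i)=t$, the functions $2^L\pm z_j$ with $j\in V_t$, and the central polynomials of $t$ and of its children. Let $\mathcal L_t$ be the list of the resulting points that lie in $\mathcal C_t$. Membership in $\mathcal C_t$ and the outcome of the central tests depend only on these signs. So if some local solution passes the central tests, then there is one with $\z^t\in\mathcal L_t$ for every $t$.

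Process the nodes from the leaves to the root. Delete a point from $\mathcal L_t$ if, for some child $c$, no remaining point of $\mathcal L_c$ gives the same signs to all central polynomials of $c$. The required local solution exists if and only if the list of the root stays nonempty. In that case it is read off from the root downwards. This takes time polynomial in $L+N$. In particular, every stored point has a description whose length is bounded by one fixed polynomial in $L+N$.

It remains to compute the central tests. For $\uu\in P_t$, use (F1) to find a rational $\theta>0$ such that $p(\uu)=0$ or $|p(\uu)|\ge4\theta$ for every $p\in\mathcal K_t$. Approximate the monomials at $\uu$ by a rational vector $\boldsymbol\mu$, so that $|p^T\boldsymbol\mu-p(\uu)|\le\theta$ on $\mathcal K_t$. The two hyperplanes $p^T\boldsymbol\mu=\pm2\theta$ miss $\mathcal K_t$ and split it according to $\sign p(\uu)$. Therefore the classes are exactly the nonempty intersections of $\mathcal K_t$ with the closed full-dimensional cells of an arrangement of $2|P_t|$ rational hyperplanes. We list these cells and apply (F2) to each of them. A largest simplex is then found by enumeration, since $m$ is bounded.

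Finally, checking the pattern $I(Z)$ takes one linear program.
\end{proof}

\subsection{Refinement step}

A decreasing sequence of classes cannot lose its central polynomial often.

\begin{lemma}\label{lm:volume}
There is a constant $C$, depending only on $k$, with the following property. If $W_1\supseteq W_2\supseteq\cdots$ are nonempty subsets of $\mathcal K_t$, then
\begin{equation}\label{lost}
c(W_\ell)\notin\conv W_{\ell+1}
\end{equation}
holds for at most $CN$ indices $\ell$.
\end{lemma}
\begin{proof}
The dimension of $\conv W_\ell$ decreases at most $m$ times. Consider an index satisfying (\ref{lost}) for which both hulls have the same dimension $r$. Then $r\ge1$, and we work in their common affine hull.

Let $\Sigma$ be the simplex that defines $c(W_\ell)$. Replacing its vertex $p_i$ by a vertex $p$ of $\conv W_\ell$ multiplies the volume by the absolute value of the $i$th barycentric coordinate of $p$. By maximality, all barycentric coordinates are at least $-1$ on $\conv W_\ell$. Thus $\conv W_\ell$ lies in a copy of $\Sigma$ dilated by the factor $r+2$, and
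\[
\vol\Sigma\ \ge\ (m+2)^{-m}\vol\conv W_\ell .
\]
By (\ref{lost}), some hyperplane through the centroid $c(W_\ell)$ of $\Sigma$ has $\conv W_{\ell+1}$ on one side. Gr\"unbaum's inequality \cite{Gru} states that each side of a hyperplane through the centroid of a convex body contains at least the fraction $1/e$ of its volume. Hence
\[
\vol\conv W_{\ell+1}\ \le\ \left(1-\frac1{e(m+2)^m}\right)\vol\conv W_\ell .
\]
The volume does not increase at the other indices of dimension $r$. An $r$-dimensional polytope with vertices in $\mathcal K_t$ has volume at most $(2^{N+1}\sqrt m)^r$. Its volume is at least $1/r!$, because the Gram determinant of independent integer vectors is a positive integer. So each dimension contributes $O(N)$ indices, with a constant depending only on $m$.
\end{proof}

\begin{lemma}\label{lm:iter}
If $N\ge N^*$, then stage $N$ performs at most $CN^2$ refinement steps.
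\end{lemma}
\begin{proof}
Fix a certificate of size $N^*$. It has at most $N$ tests $(t,p)$, and $p\in\mathcal K_t$ for each of them. Since the sets $P_t$ only grow, the class containing such a polynomial $p$ only shrinks during the stage.

Consider a refinement step. The pattern of $Z$ is not optimal, so $Z$ fails some test $(t,p)$ of the certificate. Let $W$ and $W'$ be the classes of $p$ before and after the step. Since $Z$ passes all central tests, we have
\[
\sign p(\z^t)\ne\sign p(\z^{\bar t}),\qquad \sign c(W)(\z^t)=\sign c(W)(\z^{\bar t}).
\]
So $p$ and $c(W)$ have different signs at one of the two points added to $P_t$. At this point, every member of $W'$ has the sign of $p$, and so does every member of $\conv W'$. Therefore $c(W)\notin\conv W'$.

Charge the step to the test $(t,p)$. By Lemma \ref{lm:volume}, each test is charged at most $CN$ times.
\end{proof}

We can now state the main result.

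\begin{theorem}\label{th:main}
Fix $k$. Given (\ref{LCP}) with a tree decomposition of width at most $k$ and at most $n$ nodes, Algorithm \ref{alg} finds an exact solution or correctly reports that there is none. Its running time is polynomial in $L+N^*$.
\end{theorem}
\begin{proof}
If $N\ge\max\{N^*,C+1\}$, then $N^3>CN^2$, so the algorithm stops in stage $N$ by Lemma \ref{lm:iter}, unless it has stopped earlier. Hence every stage that is executed has $N\le2\max\{N^*,C+1\}$. The claim follows from Lemma \ref{lm:cost}.
\end{proof}

\section{Problems with short certificates}

The results of this section hold for every choice of the tree decomposition. All problems considered here satisfy the following condition.

\medskip\noindent\textbf{Assumption (P).} For every $\h\ne\mathbf 0$, there is an index $i$ with $(A\h)_i(B\h)_i>0$.\medskip

Equivalently, $A$ is nonsingular and $BA^{-1}$ is a P-matrix. In this case (\ref{LCP}) has a unique solution $(\z^*,\x^*,\s^*)$, see \cite[Section 3.3]{CPS}. For each $i$, choose one of the equations $x_i(\z)=0$, $s_i(\z)=0$ that holds at $\z^*$. By (P), the resulting system is nonsingular. Hence $\|\z^*\|_\infty\le2^L$, and the coordinates of $\z^*,\x^*,\s^*$ have a common denominator at most $2^L$.

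For a local solution $Z$, put $\h^t=\z^t-\z^*_{V_t}$. If $t=t(i)$, then complementarity gives
\begin{equation}\label{key}
(A\h^t)_i\,(B\h^t)_i=-x_i(\z^t)\,s_i^*-x_i^*\,s_i(\z^t)\le0 .
\end{equation}
If all $\h^t$ vanish, then $\z^*\in\mathcal F_{I(Z)}$, so the pattern of $Z$ is optimal.

\subsection{Positive definite problems}

\begin{theorem}\label{th:pd}
Suppose that $(A\h)^T(B\h)>0$ for all $\h\ne\mathbf 0$. Then $N^*$ is bounded by a polynomial in $L$.
\end{theorem}
\begin{proof}
Let $Q_t(\h)=\sum_{i:\,t(i)=t}(A\h)_i(B\h)_i$. Let $G_t$ be the sum of these forms over the subtree of $t$, and let $U_t$ be the union of the bags in this subtree. The indices of $U_t\setminus S_t$ occur in no other bag, so $G_t$ is positive definite in the corresponding variables. Minimizing $G_t$ over them gives a quadratic form $\phi_t$ on $\R^{S_t}$. It is a Schur complement, so its coefficients have polynomial length.

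Define $R_t=Q_t+\sum_c\phi_c$ on $\R^{V_t}$, where $c$ runs over the children of $t$. This is the minimum of $G_t$ over the variables of $U_t\setminus V_t$. Consequently
\begin{equation}\label{schur}
\phi_t(\h)\le R_t(\h),\qquad\text{and}\qquad R_t(\h)>0\ \text{ if }\ \h_{S_t}=\mathbf 0,\ \h\ne\mathbf 0 .
\end{equation}

At each non-root node, take the tests $\phi_t(\z-\z^*)$ and $z_j-z_j^*$ for $j\in S_t$. Let $Z$ pass them. We show by induction from the leaves that $R_t(\h^t)\le0$. For a child $c$ of $t$ we have $\phi_c(\h^c)\le R_c(\h^c)\le0$, and the first test gives $\phi_c(\h^t)\le0$. Moreover, $Q_t(\h^t)\le0$ by (\ref{key}). This proves the claim.

At the root, (\ref{schur}) now gives $\h^t=\mathbf 0$. If $\h^{\bar t}=\mathbf 0$, then the linear tests give $\h^t_{S_t}=\mathbf 0$, and (\ref{schur}) gives $\h^t=\mathbf 0$. So all $\h^t$ vanish.
\end{proof}

\subsection{Diagonally dominant factors}

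We call the pair $(A,B)$ \emph{diagonally dominant} if there is a vector $\mathbf d>\mathbf 0$ such that, for every $i$,
\begin{equation}\label{dom}
A_{ii}B_{ii}>0,\qquad |A_{ii}|d_i>\sum_{j\ne i}|A_{ij}|d_j,\qquad |B_{ii}|d_i>\sum_{j\ne i}|B_{ij}|d_j .
\end{equation}
Quotients of such matrices have been studied as hidden diagonally dominant matrices \cite{MN}. The vector $\mathbf d$ is not part of the input.

\begin{theorem}\label{th:dom}
If $(A,B)$ is diagonally dominant, then $N^*$ is bounded by a polynomial in $L$. Hence, for fixed treewidth, such LCPs can be solved exactly in polynomial time.
\end{theorem}
\begin{proof}
The conditions on $\mathbf d$ are linear, so we may choose it rational and of polynomial length. Suppose that $h_i\ne0$ and $|h_i|/d_i\ge|h_j|/d_j$ for all $j\in J_i$. By (\ref{dom}), both $(A\h)_i$ and $(B\h)_i$ have the sign of $A_{ii}h_i$, so
\begin{equation}\label{maxp}
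(A\h)_i(B\h)_i>0 .
\end{equation}
In particular, (P) holds.

At each non-root node, take the tests
\[
\frac{z_j-z_j^*}{d_j}\pm\frac{z_l-z_l^*}{d_l},\qquad j,l\in S_t,
\]
where $j=l$ is allowed. Let $Z$ pass them, and put $u_j^t=|h_j^t|/d_j$. For real numbers we have $\sign(|\alpha|-|\beta|)=\sign(\alpha-\beta)\sign(\alpha+\beta)$. Therefore, for all $j,l\in S_t$,
\begin{equation}\label{order}
\sign(u_j^t-u_l^t)=\sign(u_j^{\bar t}-u_l^{\bar t}),\qquad \sign u_j^t=\sign u_j^{\bar t}.
\end{equation}

We join these local orders into a global one. For this we construct strictly increasing functions $f_t:[0,\infty)\to[0,\infty)$ such that
\[
f_t(0)=0,\qquad f_t(u_j^t)=f_{\bar t}(u_j^{\bar t})\quad\text{for } j\in S_t .
\]
At the root, take the identity. Once $f_{\bar t}$ is known, (\ref{order}) shows that the finitely many prescribed values of $f_t$ are consistent and strictly increasing. We extend them piecewise linearly. The bags containing $j$ form a connected subtree, so the number $\theta_j=f_t(u_j^t)$ is the same for all of them.

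Choose $i$ with the largest $\theta_i$, and suppose that $\theta_i>0$. Let $t=t(i)$, and note that $i\in J_i\subseteq V_t$. Since $f_t$ is strictly increasing, $u_i^t>0$ and $u_i^t\ge u_j^t$ for all $j\in V_t$. Then (\ref{maxp}) holds for $\h^t$, which contradicts (\ref{key}). Hence all $\theta_j$ are zero, and all $\h^t$ vanish. The last statement follows from Theorem \ref{th:main}.
\end{proof}

\subsection{P-matrices that are stable under relative perturbations}

Let $0<\delta<1$. We call $(A,B)$ \emph{$\delta$-stable} if (P) still holds after the entries of $A$ and $B$ are multiplied by arbitrary factors from $[1-\delta,1+\delta]$. For the standard LCP, this means that $M$ remains a P-matrix under such changes. The notion is invariant under positive row and column scalings. Every P-matrix is $\delta$-stable for some $\delta>0$, although $\delta$ can be exponentially small.

\begin{theorem}\label{th:stable}
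If $(A,B)$ is $\delta$-stable, then $N^*$ is bounded by a polynomial in $L$ and $1/\delta$. Hence, for fixed treewidth, such LCPs can be solved exactly in time polynomial in $L$ and $1/\delta$.
\end{theorem}
\begin{proof}
Put $r=\lceil1/\delta\rceil$. Let $K$ be the least integer with $2^K>n\,2^{2L+1}(r2^{L+1})^n$, and let $\eta=2^{-K}$. At each non-root node, take the tests
\[
z_j-z_j^*\pm2^\alpha\left(1+\frac\beta r\right),\qquad j\in S_t,
\]
for all integers $-K\le\alpha\le K$ and $0\le\beta<r$. Their number and length are polynomial in $L$ and $r$.

Let $Z$ pass these tests. For each $j$, all copies $h_j^t$ have the same position relative to the grid $\pm2^\alpha(1+\beta/r)$, and $|h_j^t|\le2^{L+1}\le2^K$. Let $h_j$ be one of the copies. Consecutive positive grid points have ratio at most $1+1/r$. So either all copies lie in $(-\eta,\eta)$, or each has the form $(1+\theta)h_j$ with $|\theta|\le1/r$. In both cases there are numbers $|\theta_{ij}|\le1/r$ with
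\[
\left|h_j^{t(i)}-(1+\theta_{ij})h_j\right|\le2\eta\qquad\text{for } j\in J_i .
\]
Put $\theta_{ij}=0$ for $j\notin J_i$. By (\ref{key}), there are numbers $\omega_i\in[0,1]$ with $\omega_i(A\h^{t(i)})_i+(1-\omega_i)(B\h^{t(i)})_i=0$. Define the matrix $G$ by
\[
G_{ij}=(1+\theta_{ij})\left(\omega_iA_{ij}+(1-\omega_i)B_{ij}\right).
\]
Then $\|G\h\|_\infty\le2^{L+1}\eta$.

Regard $\det G$ as a function on the box $\omega_i\in[0,1]$, $|\theta_{ij}|\le1/r$. It never vanishes, because a nonzero null vector of $G$ would violate (P) for the perturbed pair. It is also affine in each parameter separately. Hence $|\det G|$ attains its minimum at a vertex of the box. There $rG$ is an integer matrix, so $|\det G|\ge r^{-n}$ on the whole box. The absolute row sums of $G$ are at most $2^{L+1}$, and Cramer's rule gives
\[
\|\h\|_\infty\le\rho:=n\,(r2^{L+1})^n\eta .
\]
It follows that $\|\h^t\|_\infty\le2\rho$ for every $t$. Thus $x_i(\z^{t(i)})$ and $s_i(\z^{t(i)})$ differ from $x_i^*$ and $s_i^*$ by at most $2^{L+1}\rho<2^{-L}$. Positive coordinates of $\x^*$ and $\s^*$ are at least $2^{-L}$. So $x_i^*=0$ for $i\in I(Z)$ and $s_i^*=0$ for $i\notin I(Z)$, which shows that $I(Z)$ is optimal.
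\end{proof}

\begin{remark}
Stability does not bound the handicap, even after scaling. For $H>1$, the matrix
\[
M=\begin{pmatrix}1&H&0\\0&1&H\\H&0&1\end{pmatrix}
\]
is $\frac12$-stable, since every matrix with its sign pattern is a P-matrix. Suppose that it has handicap $\kappa$ after its rows are scaled by $d_1,d_2,d_3>0$. The vector $(1,-1,0)$ gives $(1+4\kappa)d_2\ge(H-1)d_1$. Multiplying the three cyclic versions of this inequality, we get $1+4\kappa\ge H-1$.
\end{remark}

\section{Application to stochastic games}

A turn-based stochastic game is played on a directed graph in which every vertex has an outgoing arc. Each vertex belongs to the maximizer, to the minimizer or to chance. Every arc $(i,j)$ has a rational reward $r_{ij}$, and the arcs leaving a chance vertex have positive rational probabilities $\pi_{ij}$ with sum one. All numbers are given in binary, and the degrees are unrestricted. The treewidth of the game is that of the underlying undirected graph, including the chance vertices.

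For a rational discount factor $\gamma\in(0,1)$, the values of the game are the unique solution of the equations \cite{Shapley}
\begin{equation}\label{shapley}
z_i=\max_{j}\,(r_{ij}+\gamma z_j),\qquad z_i=\min_{j}\,(r_{ij}+\gamma z_j),\qquad z_i=\sum_j\pi_{ij}(r_{ij}+\gamma z_j)
\end{equation}
for the three types of vertices, where $j$ runs over the successors of $i$. Arcs attaining the maxima and minima form optimal positional strategies.

\begin{theorem}\label{th:games}
For every fixed $k$, the exact values and optimal strategies of discounted turn-based stochastic games of treewidth at most $k$ can be computed in polynomial time. The discount factor is part of the input and is given in binary.
\end{theorem}
\begin{proof}
We split the equations (\ref{shapley}) along a tree decomposition of the graph. By duplicating bags, we get a rooted decomposition of width at most $k$ and polynomial size in which every node has at most two children, and every arc is assigned to its own leaf containing both ends of the arc.

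Introduce a variable $y_{i,t}$ whenever the bag of $t$ contains $i$ and some arc leaving $i$ is assigned to a leaf in the subtree of $t$. If $t$ is not a leaf, then the child above that leaf also contains $i$, so it has a variable of its own. We impose one equation for each variable.
\begin{itemize}
\item If $t$ is the leaf of the arc $(i,j)$, then $y_{i,t}=r_{ij}+\gamma z_j$.
\item If exactly one child $c$ of $t$ has a variable $y_{i,c}$, then $y_{i,t}=y_{i,c}$.
\item If both children have such variables, then $y_{i,t}$ is their maximum, minimum or weighted average, according to the type of $i$. The weights are proportional to the total probabilities of the arcs leaving $i$ in the two subtrees.
\item If $t$ is the highest node whose bag contains $i$, then $z_i=y_{i,t}$.
\end{itemize}
Eliminating the variables $y_{i,t}$ gives back (\ref{shapley}).

Each equation becomes one row of (\ref{LCP}), indexed by the variable on its left. We write $y=\max\{u,v\}$ as $x=y-u$, $s=y-v$. We write $y=\min\{u,v\}$ as $x=u-y$, $s=v-y$. A linear equation $y=u$ becomes $x=s=y-u$. Denominators are cleared by positive multipliers.

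Add $y_{i,t}$ to the bags of $t$ and of its parent. Then every equation lies in one bag, and each bag has at most $4(k+1)$ variables. So the LCP has treewidth at most $4k+3$.

Choose numbers $\lambda_t\in(\gamma,1)$ that increase strictly from every child to its parent. Give weight $1$ to each $z_i$ and weight $\lambda_t$ to each $y_{i,t}$. The inequalities (\ref{dom}) then follow from $\lambda_t>\gamma$ for the first kind of equation, from $\lambda_t>\lambda_c$ for the next two, and from $1>\lambda_t$ for the last. In each row, the two diagonal entries have the same sign. Thus Theorem \ref{th:dom} applies.
\end{proof}

\begin{corollary}\label{cor:games}
For every fixed $k$, turn-based mean-payoff stochastic games of treewidth at most $k$ can be solved exactly in polynomial time. In particular, this holds for deterministic mean-payoff games and for simple stochastic games of treewidth at most $k$.
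\end{corollary}
\begin{proof}
By Andersson and Miltersen \cite{AM}, one can compute in polynomial time a rational $\gamma<1$ such that optimal positional strategies of the discounted game are also optimal for the mean payoff. The graph does not change, so Theorem \ref{th:games} gives these strategies. The values are then computed from the resulting Markov chain by linear algebra. A simple stochastic game is the special case in which the sinks have loops, the loops at the target sinks have reward one, and all other rewards are zero.
\end{proof}

\section{Conclusion}

We presented an exact algorithm for LCPs of fixed treewidth whose running time is polynomial in the input size and in the size of the shortest sign certificate. Positive definiteness, diagonal dominance of the two factors, and stability of the P-property under inverse-polynomial relative perturbations each give a certificate of polynomial size. The second case shows that turn-based stochastic games of fixed treewidth are polynomially solvable.

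It remains open whether every P-matrix LCP of fixed treewidth has a certificate of polynomial size. By Theorem \ref{th:main}, a proof of existence alone would give a polynomial algorithm for all these problems. It is also open whether the degree of the polynomial can be made independent of the treewidth.

\begin{thebibliography}{99}

\bibitem{AM} D.~Andersson and P.~B. Miltersen. The complexity of solving stochastic games on graphs. In \emph{Proc. ISAAC}, pages 112--121, 2009.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{BM} D.~Bienstock and G.~Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.}, 28:1121--1150, 2018.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25:1305--1317, 1996.

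\bibitem{CMSS} K.~Chatterjee, T.~Meggendorfer, R.~Saona, and J.~Svoboda. Faster algorithm for turn-based stochastic games with bounded treewidth. In \emph{Proc. SODA}, 2023.

\bibitem{Chung} S.~J. Chung. NP-completeness of the linear complementarity problem. \emph{J. Optim. Theory Appl.}, 60:393--399, 1989.

\bibitem{CEGAR} E.~Clarke, O.~Grumberg, S.~Jha, Y.~Lu, and H.~Veith. Counterexample-guided abstraction refinement for symbolic model checking. \emph{J. ACM}, 50:752--794, 2003.

\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica}, 12:27--37, 1992.

\bibitem{CPS} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{dKEN} E.~de~Klerk and M.~E.-Nagy. On the complexity of computing the handicap of a sufficient matrix. \emph{Math. Program.}, 129:383--402, 2011.

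\bibitem{ENINR} M.~E.-Nagy, T.~Ill\'es, Yu.~Nesterov, and P.~R. Rig\'o. Interior-point algorithms for monotone linear complementarity problem based on different predictor directions. arXiv:2507.22185, 2025.

\bibitem{ENV} M.~E.-Nagy and L.~A. V\'egh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

\bibitem{GR} B.~G\"artner and L.~R\"ust. Simple stochastic games and P-matrix generalized linear complementarity problems. In \emph{Proc. FCT}, 2005.

\bibitem{GS} B.~G\"artner and M.~Sprecher. A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem. \emph{Oper. Res. Lett.}, 40:484--486, 2012.

\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.

\bibitem{HIJ} T.~D. Hansen and R.~Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games. arXiv:1304.1888, 2013.

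\bibitem{Hart} M.~Hartmann. \emph{Cutting Planes and the Complexity of the Integer Hull}. PhD thesis, Cornell University, 1989.

\bibitem{JS} M.~Jurdzi\'nski and R.~Savani. A simple P-matrix linear complementarity problem for discounted games. In \emph{Proc. CiE}, 2008.

\bibitem{KMNY} M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. LNCS 538, Springer, 1991.

\bibitem{MVV} H.~Ma, L.~A. V\'egh, and A.~Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

\bibitem{MT} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, volume~1. MIT Press, 1994.

\bibitem{MN} W.~D. Morris and M.~Namiki. Good hidden P-matrix sandwiches. \emph{Linear Algebra Appl.}, 426:325--341, 2007.

\bibitem{Obd} J.~Obdr\v{z}\'alek. Fast mu-calculus model checking when tree-width is bounded. In \emph{Proc. CAV}, 2003.

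\bibitem{Shapley} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39:1095--1100, 1953.

\bibitem{SGHAN} R.~Sharma, S.~Gupta, B.~Hariharan, A.~Aiken, and A.~V. Nori. Verification as learning geometric concepts. In \emph{Proc. SAS}, 2013.

\end{thebibliography}

\end{document}
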